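\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\rule{0.7em}{0.7em}}
\newcommand{\eq}{\triangleq}
\newcommand{\p}{{\sf p}}
\newcommand{\q}{{\sf q}}
\newcommand{\F}{{\cal F}}
\newcommand{\V}{{\cal V}}
\newcommand{\C}{{\cal C}}
\newcommand{\E}{{\cal E}}
\newcommand{\supp}{\mathop{\rm supp}}

\begin{document}

\begin{center}
{\Large\bf Group Testing for Complexes of Fixed Size\\
in Large Populations: Boundedly Many Stages\\[3pt]
Come within One Test of the Counting Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the zero-error search for a complex (superset) which has at most $s$
members, each of size at most $\ell$, in a population of $t$ samples. The case
$\ell=1$ is conventional group testing. If $F(t)$ is the number of such
complexes, then every strategy needs $\lceil\log_2F(t)\rceil$ tests. We prove
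that for fixed $s$ and $\ell$ there are constants $r$ and $c>0$ such that, for
all large $t$, a deterministic strategy with $r$ stages and at most
$\lceil\log_2F(t)+t^{-c}\rceil$ tests exists. This determines the minimum number
of tests exactly for all $t$ outside a set of density zero, and shows that for
these $t$ full adaptivity saves no test over $r$ stages. The proof is
probabilistic, and the constant $r$ it gives is large.
\end{abstract}

\section{Description of the Model and Results}

Throughout, $\eq$ marks a definition and logarithms are binary.

Consider a {\it population} $[t]\eq\{1,\dots,t\}$ of {\it samples}. A
{\it complex}, or {\it superset}, is a family $\p$ of nonempty subsets of $[t]$,
none of which contains another. These subsets are its {\it members}, and their
union is its {\it support} $\supp\p$. A test of a {\it pool} $G\subseteq[t]$ is
{\it positive} (result 1) if $G$ contains a member of the unknown complex, and
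{\it negative} (result 0) otherwise.

Denote by $\F(t,s,\ell)$ the class of complexes with at most $s$ members, each
of size at most $\ell$. D'yachkov, Macula, Torney and Vilenkin \cite{dmtv}
studied the nonadaptive search in this class. For $\ell=1$ it is the
{\it disjunct model}, that is, the search for at most $s$ defective
samples~\cite{dh}.

\medskip
{\bf Definition 1.} An {\it $r$-stage strategy} tests its pools in at most $r$
batches. The pools of a batch, and their number, are determined by the results
of the earlier batches. For a class $\F$ of complexes, $N_r(\F)$ is the least
$N$ such that some $r$-stage strategy identifies every complex of $\F$ with at
most $N$ tests in total. If the number of stages is not restricted, we write
$N_\infty(\F)$.

\medskip
The result sequences of a strategy form a prefix code. This gives the
{\it counting bound}
$$
N_r(\F)\ge N_\infty(\F)\ge\lceil\log|\F|\rceil .
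$$
A screening experiment should have few tests and also few stages. We ask
whether these two aims conflict when $s$ and $\ell$ are fixed and $t\to\infty$.
With very few stages they do. For fixed $\ell$ and large $s$, one stage requires
at least of order $s^{\ell+1}\log t/\log s$ tests \cite{dr,dvmt}, and for
$\ell=2$ two stages require at least of order $s^2\log t/\log s$ tests
\cite{ab}. The counting bound is only $s\ell\log t+O(1)$. The closest upper
bounds known to us are the following.

\begin{enumerate}
\item {\bf Unrestricted number of stages.} In the disjunct model, Hwang's
algorithm \cite{h} exceeds $\lceil\log{t\choose s}\rceil$ by fewer than $s$
tests when the number $s$ of defectives is known. Allemann \cite{a} reduced the
excess, but his bound is still linear in $s$. For two and three defectives the
excess is at most one test, see \cite{dh}. For two defectives, Deppe and Lebedev
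\cite{dl} showed that the largest population which can be searched with $N$
tests is asymptotically the one allowed by counting. For complexes, D'yachkov,
Vorobyev, Polyanskii and Shchukin \cite{dvps2} gave a strategy with
$s\ell\log t+O(1)$ tests, where the additive term grows with $s$ and $\ell$. It
has of order $\log t$ stages.

\item {\bf Bounded number of stages.} In the disjunct model,
$(1+o(1))s\log t$ tests suffice for $s=2$ with four stages \cite{dvps1} and even
with two \cite{v2}, and for $s=3$ with five stages \cite{v3}. For general $s$
the known strategies lose a constant factor. For example, the one of
\cite{dvps1} has $2s-1$ stages and $(2s-1+o(1))\log t$ tests. For complexes, two
stages and $(1+o(1))s\ell\log t$ tests suffice if the strategy may fail on a
vanishing fraction of the class \cite{dvps2}.
\end{enumerate}

We remove the constant factor and the additive excess at the same time. The
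proof uses only one property of $\F(t,s,\ell)$: its complexes of largest support
are all isomorphic and are symmetric in their samples.

\medskip
{\bf Definition 2.} A {\it transitive pattern} is a nonempty complex $\q$ with
support $[n]$ whose automorphism group ${\rm Aut}\,\q$ acts transitively on
$[n]$. A {\it copy} of $\q$ is its image under an injection $[n]\to[t]$. The
number of copies is
$$
M(t)\eq\frac{t(t-1)\cdots(t-n+1)}{|{\rm Aut}\,\q|}.
$$
A class of complexes on $[t]$ is a {\it $\q$-class} if it contains all copies of
$\q$ and each of its other complexes has a support of size less than $n$.

\medskip
The class $\F(t,s,\ell)$ is a $\q$-class for the pattern formed by $s$ disjoint
sets of size $\ell$. Here $n=s\ell$ and $|{\rm Aut}\,\q|=s!\,(\ell!)^s$.

\medskip
{\bf Theorem.} {\it For every transitive pattern $\q$ there are integers $r$,
$t_0$ and a number $c\in(0,1)$ such that every $\q$-class $\F$ on $t\ge t_0$
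samples satisfies}
$$
\lceil\log M(t)\rceil\le N_\infty(\F)\le N_r(\F)\le
\lceil\log M(t)+t^{-c}\rceil .
$$

{\bf Corollary.} {\it Fix $s,\ell\ge1$ and let $\F=\F(t,s,\ell)$. There are $r$
and $c>0$, depending only on $s$ and $\ell$, such that
$N_r(\F)\le\lceil\log|\F|\rceil+1$ for all large $t$, and
$$
N_r(\F)=N_\infty(\F)=\lceil\log|\F|\rceil
$$
for all but $O(x^{1-c})$ of the integers $t\le x$.}

{\bf Proof.} We have $M(t)\le|\F|$, which gives the first claim. The two ends of
the inequality in the theorem differ only if some integer $j$ lies in
$[\log M(t),\log M(t)+t^{-c})$. For $x/2<t\le x$ only $O(1)$ values of $j$ are
possible. Since $\log M(t+1)-\log M(t)\ge1/(t+1)$, each of them serves
$O(x^{1-c})$ values of $t$. Summation over dyadic intervals gives the second
claim.~\eop

\medskip
The strategy tests random pools on which a copy of $\q$ is positive with
probability exactly $1/2$. Such pools are optimal when a small error probability
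is allowed, as Malyutov \cite{m} showed for the disjunct model. In the worst
case they fail, because the results may favour a few particular samples. We
therefore test them in short blocks, and withdraw the samples which come to lie
in too many candidates. As long as every block has about half of its results
positive, the list of candidates shrinks at the optimal speed. It ends as a list
of disjoint copies with few exceptions, and such a list can be split almost
perfectly. If a block has any other result, the list shrinks {\it faster} than
counting requires, and the saving pays for a less efficient procedure. Random
codes with controlled column weights, followed by a search in a sparse list of
candidates, were used for small $s$ by Vorobyev \cite{v2,v3}; see
also~\cite{dvps1}.

Section 2 contains three auxiliary lemmas. In section 3 we construct the
strategy and prove the theorem. Section 4 gives examples.

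\section{Auxiliary statements}

\subsection{Notations}

From now on the pattern $\q$ is fixed. If $n=1$, then a $\q$-class has at most
$t+1$ complexes, and one stage of $\lceil\log(t+1)\rceil$ tests of binary digits
proves the theorem. So let $n\ge2$.

A {\it list} is a set of complexes. The {\it degree} of a sample in a list is
the number of complexes of the list whose support contains it. A complex
{\it meets} or {\it avoids} a set if its support does. For fixed $j$ there are
$O(t^j)$ complexes on $[t]$ with a support of size at most $j$.

Let $h$ be the binary entropy function. If a binary word of length $m$ has $wm$
ones, then independent bits with a common mean $a$ produce it with probability
\begin{equation}\label{type}
a^{wm}(1-a)^{(1-w)m}\le2^{-mh(w)}.
\end{equation}
We also use Hoeffding's inequality: the average of $m$ independent bits differs
from its expectation by at least $a$ with probability at most $2e^{-2a^2m}$.

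A binary matrix with $Q\ge s+\ell$ columns is a {\it superimposed
$(s,\ell)$-code} \cite{mp} if, for any two disjoint sets of at most $s$ and at
most $\ell$ columns, some row has zeros on the first set and ones on the second.
Its rows, used as pools, identify every complex of $\F(Q,s,\ell)$ in one stage
\cite[Lemma~2]{dmtv}. For fixed $s$ and $\ell$, a matrix of independent fair
bits with $O(\log Q)$ rows is such a code with positive probability.

\subsection{Search in a given list}

The first lemma is the less efficient procedure mentioned above. As in
\cite{dvps2}, the samples of the support are found one by one. For $\ell=1$ and
an unrestricted number of stages, the search in an arbitrary list was treated by
Triesch~\cite{t}.

\medskip
{\bf Lemma 1.} {\it For every $\beta>0$ there is $r_0=r_0(n,\beta)$ such that
the following holds for all large $t$. If $\V$ is a nonempty list of complexes
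on $[t]$ with supports of size at most $n$, then
$N_{r_0}(\V)\le\log|\V|+\beta\log t$.}

{\bf Proof.} Choose $C=C(n)$ so that for large $k$ there is a superimposed
$(2^n,n)$-code with $2^k$ columns and at most $Ck$ rows. Put
$k\eq\lfloor\beta\log t/(2n+2n^2C)\rfloor$. Let $\p\in\V$ be the unknown
complex. For $K\subseteq[t]$, let $\V_K$ consist of the complexes of $\V$ whose
support contains $K$. We keep a set $K\subseteq\supp\p$, initially empty, and
enlarge it in rounds.

A round begins with one stage which tests $A$ and $A\cup([t]\setminus K)$ for
all $A\subseteq K$. If the two results agree for every $A$, then by monotonicity
the result of every pool is known. This determines $\p$, and we stop. Otherwise
fix a negative $A\subseteq K$ for which $A\cup([t]\setminus K)$ is positive.

Let $U$ be the set of samples $u\notin K$ with $\V_{K\cup\{u\}}\ne\varnothing$.
It contains $\supp\p\setminus K$, so $A\cup U$ is positive. Since
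$\sum_{u\in U}|\V_{K\cup\{u\}}|\le n|\V_K|$, Kraft's inequality gives a prefix
code for $U$ over the alphabet $\{0,1\}^k$ in which $u$ has length
\begin{equation}\label{len}
\left\lceil\frac1k\log\frac{n|\V_K|}{|\V_{K\cup\{u\}}|}\right\rceil .
\end{equation}
We descend the code tree, one letter per step. At every moment $U$ is the set of
samples below the current node, the pool $A$ is negative and disjoint from $U$,
and $A\cup U$ is positive.

To make a step, split $U$ by the next letter into parts $U_z$, $z\in\{0,1\}^k$.
In one stage test the $k$ pools $A\cup\bigcup_{z:\,z_j=1}U_z$, $1\le j\le k$.
Their results form a letter $z^*$. In the next stage test $A\cup U_{z^*}$. If it
is positive, replace $U$ by $U_{z^*}$.

At least one part meets $\supp\p$. If exactly one does, then it is $U_{z^*}$ and
the step succeeds. So if the step fails, at least two parts meet $\supp\p$. In
that case consider the minimal sets $J$ of letters for which
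$A\cup\bigcup_{z\in J}U_z$ is positive. They form a nonempty complex supported
on at most $n$ letters. We identify it in one more stage of at most $Ck$ tests,
by applying the superimposed code to the parts and adding $A$ to every pool.
Take one such $J$ and one $z\in J$, add the other parts indexed by $J$ to $A$,
and replace $U$ by $U_z$. The required properties of $A$ and $U$ are preserved,
and $|U\cap\supp\p|$ decreases. Hence a round has fewer than $n$ failures.

The descent ends with $U=\{u\}$. Then $u\in\supp\p$, and we add $u$ to $K$.
There are at most $n$ descents. By (\ref{len}), their total number of steps is
at most $k^{-1}(\log|\V|+n\log n)+n$. This is bounded, because $|\V|=O(t^n)$. So
the number of stages is bounded, and the number of tests is at most
$\log|\V|+(n+n^2C)k+O(1)$.~\eop

\subsection{Information given by a random pool}

Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent bits with mean $p$. View
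$\xi$ as a pool in $[n]$, and let $\eta$ be its result for the complex $\q$. By
continuity we may fix $p\in(0,1)$ so that $\Pr\{\eta=1\}=1/2$. The function
$\eta$ is monotone and depends on $\xi_1$. Therefore
$$
\theta\eq\Pr\{\xi_1=1\mid\eta=1\}-\Pr\{\xi_1=1\mid\eta=0\}>0 .
$$
Write $\xi_S\eq(\xi_j)_{j\in S}$, and let $H$ denote entropy. We need the
following strict form of a Shearer-type inequality.

\medskip
{\bf Lemma 2.} {\it If $S$ is a nonempty proper subset of $[n]$, then
$H(\eta\mid\xi_S)>1-|S|/n$.}

{\bf Proof.} Put
$$
\varphi(S)\eq1-\frac{|S|}n-H(\eta\mid\xi_S)
=|S|\Bigl(h(p)-\frac1n\Bigr)-H(\xi_S\mid\eta).
$$
This function is supermodular, and $\varphi(\varnothing)=\varphi([n])=0$. The
family of its maximizers is thus closed under unions, intersections and
automorphisms of $\q$.

Suppose that the lemma is false. Then some nonempty proper subset is a
maximizer. Take a nonempty maximizer $S$ of least size. Its images under
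automorphisms are equal or disjoint, and by transitivity they cover $[n]$. So
$[n]$ and $\bar S\eq[n]\setminus S$ are maximizers, and
$\varphi(S)=\varphi(\bar S)=\varphi([n])=0$. It follows that
$H(\xi_S\mid\eta)+H(\xi_{\bar S}\mid\eta)=H(\xi\mid\eta)$, that is, $\xi_S$ and
$\xi_{\bar S}$ are independent given $\eta$. Consequently, if two pools $G$ and
$G'$ have the same result, then $(G\cap S)\cup(G'\setminus S)$ has it too.

If the pool $S$ is positive, take a member $P\not\subseteq S$ of $\q$ and put
$G=P$, $G'=S$. Then the proper subset $P\cap S$ of $P$ is positive, which is
impossible. If $S$ is negative, take a member $P$ which meets $S$ and put $G=S$,
$G'=P\setminus S$. Then $S\cup P$ is negative, which is impossible as well.~\eop

\medskip
For a distribution $\nu$ on $\{0,1\}^n$, let $H_\nu$ denote entropy computed
when $\xi$ has the law $\nu$. Call $\nu$ {\it typical} if
$|\nu(z)-\Pr\{\xi=z\}|\le\varepsilon_0$ for all $z$. By Lemma 2 and continuity,
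we can fix $\varepsilon_0\in(0,1/4)$ and $\kappa\in(0,1]$ so that every typical
$\nu$ is positive at all points and satisfies
\begin{equation}\label{gap}
H_\nu(\eta\mid\xi_S)\ge\frac{n-|S|+\kappa}{n}\qquad
\mbox{for }\varnothing\ne S\subsetneq[n].
\end{equation}

\subsection{Deletion of a few samples}

The next lemma is a form of the deletion lemma of R\"odl and Ruci\'nski
\cite{rr}, see also \cite{jr}. Its error probability is small enough for a union
bound over all result sequences.

\medskip
{\bf Lemma 3.} {\it Consider a random matrix with $T$ independent columns and a
finite family of events. Suppose that each event is determined by a prescribed
set of at most $2n$ columns, and that the expected number of events which occur
is at most $\mu$, where $\mu>0$. Let $0<\omega\le1$ and
$k\eq\lceil\omega^{-1}\log^2T\rceil$. With probability at least
$1-2^{-\log^2T}$ there is a set $Z$ of at most $2nk$ columns such that at most
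$(1+\omega)\mu$ of the events which occur have their sets disjoint from $Z$.}

{\bf Proof.} Count the sequences of $k$ events which occur and have pairwise
disjoint sets. By independence, the expected count is at most $\mu^k$. If no set
$Z$ exists, then each term of such a sequence can be chosen, given the earlier
terms, in more than $(1+\omega)\mu$ ways. By Markov's inequality this has
probability at most $(1+\omega)^{-k}\le2^{-\omega k}$.~\eop

\section{Construction of the strategy}

\subsection{Parameters and the random matrix}

Define constants, depending only on $\q$, in the following order. Put
$$
\gamma\eq\min\{\kappa/2,\ \varepsilon_0^2/4\},\qquad
B\eq\lceil4n/\gamma\rceil,\qquad \delta\eq n/(B+1),
$$
so that $4\delta<\gamma<1/4$ and $B\delta=n-\delta$. Choose
$\varepsilon\in(0,\varepsilon_0/2]$ with $h(1/2-\varepsilon)\ge1-1/B$, and put
$\beta\eq\theta^2\varepsilon^2\delta/4$. Note that $\beta<\delta/8$.

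Let $t$ be large. We work in a slightly larger population $[T]$, where
$T\eq t+\lceil t^{1-\beta}\rceil$. The notation $f\lesssim g$ means that
$f\le(\log T)^Cg$ with a constant $C$ depending only on $\q$. Put
$b\eq\lfloor\delta\log T\rfloor$ and, for $0\le i\le B$,
$$
\mu_i\eq T^n2^{-ib},\qquad D_i\eq\max\{1,\mu_iT^{-\gamma}\},\qquad
\Delta_i\eq\max\{1,\mu_iT^{-\gamma+\delta+i\delta/B}\}.
$$
After $i$ stages, $\mu_i$ will measure the size of the list, $D_i$ its degrees,
and $\Delta_i$ the size of its exceptional part. We have $2^b\le T^\delta$ and
$T^{n-i\delta}\le\mu_i\le2^BT^{n-i\delta}$. In particular $\mu_i\ge T^\delta$.
It follows that $D_B=\Delta_B=1$ and that, for $1\le i\le B$,
\begin{equation}\label{par}
D_{i-1}\le\Delta_i,\qquad
2^{-b(1-1/B)}\Delta_{i-1}\le\Delta_i,\qquad
D_{i-1}\le\Delta_{i-1}\le\mu_iT^{-\delta}.
\end{equation}

Let $X$ be a $Bb\times T$ matrix of independent bits with mean $p$. Split it
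into {\it blocks} $X_1,\dots,X_B$ of $b$ rows each, and view the rows as pools.

\medskip
{\bf Definition 3.} A sample is {\it balanced in $X_i$} if the fraction of ones
in its column of $X_i$ is within $\theta\varepsilon/2$ of $p$. A binary word of
length $b$ is {\it even} if its fraction of ones is within $\varepsilon$ of
$1/2$, and {\it uneven} otherwise. A copy of $\q$ {\it produces} a sequence
$y=(y_1,\dots,y_i)$ of words of length $b$ if these words are its results on the
rows of $X_1,\dots,X_i$. A copy is {\it $i$-typical} if the empirical
distribution of these $ib$ rows, restricted to its support, is typical.

\medskip
The last property does not depend on the ordering of the support. By Hoeffding's
inequality, a given sample fails to be balanced in a given block with
probability at most
\begin{equation}\label{bal}
2e^{-\theta^2\varepsilon^2b/2}=O(T^{-2\beta}).
\end{equation}

{\bf Lemma 4.} {\it Fix $y=(y_1,\dots,y_i)$, where $1\le i\le B$, and put
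$m\eq ib$. Consider the copies of $\q$ in $[T]$ which produce $y$.
\begin{itemize}
\item[\rm(i)] Their expected number is $M(T)2^{-m}\le\mu_i$.
\item[\rm(ii)] If $y_i$ is uneven, then the expected number of those whose
samples are all balanced in $X_i$ is $O(\mu_iT^{-2\beta})$.
\item[\rm(iii)] If $y_1,\dots,y_i$ are even and $m\ge\frac12\log T$, then the
expected number of those which are not $i$-typical is $O(\mu_iT^{-\gamma})$.
\item[\rm(iv)] The expected number of ordered pairs $(\p,\p')$ of distinct such
copies, with $\p$ being $i$-typical and with intersecting supports, is
$O(\mu_i^2T^{-\kappa})$.
\end{itemize}}

{\bf Proof.} The results of a fixed copy are independent fair bits, which gives
(i). Now condition on the event that this copy produces $y$. The rows restricted
to its support remain independent. Each has the law of $\xi$ given the
corresponding value of $\eta$.

If $y_i$ has a fraction $w$ of ones, then the expected fraction of ones in a
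column of $X_i$ belonging to the support is $p+\theta(w-1/2)$. For an uneven
word this differs from $p$ by more than $\theta\varepsilon$. So the column is
balanced with probability at most (\ref{bal}), which gives (ii).

If all the words are even, then the expected frequency of each $z\in\{0,1\}^n$
is within $\varepsilon\le\varepsilon_0/2$ of $\Pr\{\xi=z\}$. So the copy fails
to be $i$-typical with probability at most $2^{n+1}e^{-\varepsilon_0^2m/2}$. For
$m\ge\frac12\log T$ this is $O(T^{-\gamma})$, which gives (iii).

For (iv), fix a copy $\p$ and condition on its columns. Assume that it produces
$y$ and that its empirical distribution $\nu$ is typical. Identify $\p$ with
$\q$. Every $z\in\{0,1\}^n$ occurs among the rows, so no other complex with the
same support has the results $y$. Let $\p'$ be a copy whose support meets that
of $\p$ in a set $S$ of size $j$, $1\le j<n$. The results of $\p'$ on different
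rows are independent, and the law of a result depends only on the restriction of
the row to $S$. Group the rows by this restriction and apply (\ref{type}) to
each group. We find that $\p'$ produces $y$ with probability at most
$2^{-mH_\nu(\eta\mid\xi_S)}$. There are $O(T^{n-j})$ copies $\p'$ for a given
$S$. By (\ref{gap}), their contribution is at most a constant times
$$
T^{n-j}2^{-m(n-j+\kappa)/n}=\mu_i^{(n-j+\kappa)/n}\,T^{-\kappa}
\le\mu_iT^{-\kappa}.
$$
Sum over $S$ and $\p$, and use (i).~\eop

\subsection{The main stages}

The strategy keeps a list $\V_i$ and a set $W_i$ of {\it withdrawn} samples.
Initially $W_0=\varnothing$, and $\V_0$ consists of all copies of $\q$ in $[T]$
and all complexes on $[T]$ with a support of size less than $n$.

At stage $i\le B$ we test the rows of $X_i$, with the samples of $W_{i-1}$
removed from every pool. Let $y_i$ be the word of results. The list $\V_i$
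consists of the complexes of $\V_{i-1}$ which have the results $y_i$ on these
pools and whose samples are all balanced in $X_i$. If $y_i$ is uneven, the main
stages end at once. If it is even, we choose $W_i$ by the next lemma.

\medskip
{\bf Lemma 5.} {\it With probability $1-o(1)$, the matrix $X$ has the following
property. To every sequence $y=(y_1,\dots,y_i)$ of even words, $0\le i\le B$,
one can recursively assign a set $W_i$ and a partition $\V_i=\C_i\cup\E_i$ so
that
\begin{itemize}
\item[\rm(a)] every complex of $\C_i$ is a copy of $\q$ which produces $y$ and
avoids $W_i$;
\item[\rm(b)] every sample has degree at most $D_i$ in $\C_i$, and every sample
outside $W_i$ has degree at most $2D_i$ in $\V_i$;
\item[\rm(c)] $|\E_i|\lesssim\Delta_i$.
\end{itemize}}

{\bf Proof.} Let $\C_0$ be the list of all copies. All degrees in $\V_0$ are
$O(T^{n-1})$, and so is $|\E_0|$. Thus (a)--(c) hold for $i=0$.

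We proceed by induction. Whenever Lemma 3 provides a set $Z$, we take the first
one in a fixed order. The objects with index $i$ are then functions of $y$ and
$X_1,\dots,X_i$ only. In this proof Lemma 3 is always used with $\omega=1$, so
that $|Z|\lesssim1$. It is used at most three times for each of the $O(T^n)$
sequences $y$. Hence the probability that some application fails is $o(1)$.

{\it Step 1: the old exceptional part.} Condition on $X_1,\dots,X_{i-1}$. This
fixes $\E_{i-1}$ and $W_{i-1}$, and does not affect the law of $X_i$. The
results of any $\p\in\E_{i-1}$ at stage $i$ are independent and identically
distributed. They are determined by the columns of $X_i$ in
$\supp\p\setminus W_{i-1}$. Since $y_i$ is even, (\ref{type}) shows that they
equal $y_i$ with probability at most $2^{-b(1-1/B)}$.

Apply Lemma 3 to these events. The set $Z$ may be taken disjoint from $W_{i-1}$,
so each of its samples has degree at most $2D_{i-1}$ in $\E_{i-1}$. By
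(\ref{par}),
$$
|\E_{i-1}\cap\V_i|\le2\cdot2^{-b(1-1/B)}|\E_{i-1}|+2D_{i-1}|Z|\lesssim\Delta_i .
$$

{\it Step 2: reduction of degrees.} Put $\C'\eq\C_{i-1}\cap\V_i$. Its complexes
avoid $W_{i-1}$, so they produce $y$. We find a sublist $\C''$ with all degrees
at most $D_i$ and with $|\C'\setminus\C''|\lesssim\Delta_i$.

If $ib<\frac12\log T$, then $D_i\ge T^{n-3/4}$, and we take $\C''=\C'$.
Otherwise apply Lemma 3 to the events counted in parts (iii) and (iv) of
Lemma~4. Remove from $\C'$ the copies which meet one of the two resulting sets
$Z$. By (b), their number is $\lesssim D_{i-1}\le\Delta_i$. The remaining list
has $O(\mu_iT^{-\gamma})$ copies which are not $i$-typical, and
$O(\mu_i^2T^{-\kappa})$ pairs of the kind described in (iv).

Next remove every copy which contains a sample of degree greater than $D_i$ in
this remaining list. The support of such a copy intersects at least
$\lfloor D_i\rfloor\ge D_i/2$ other supports. So the number of copies removed is
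$$
O\left(\mu_iT^{-\gamma}+\mu_i^2T^{-\kappa}/D_i\right)=O(\mu_iT^{-\gamma}),
$$
because $D_i\ge\mu_iT^{-\gamma}$ and $\kappa\ge2\gamma$. The copies which are
left form $\C''$.

{\it Step 3: withdrawal of samples.} Put $\E'\eq\V_i\setminus\C''$. By the first
two steps, $|\E'|\lesssim\Delta_i$. Obtain $W_i$ by adding to $W_{i-1}$ all
samples of degree greater than $D_i$ in $\E'$. At most $n|\E'|/D_i$ samples are
added. Let $\C_i$ consist of the copies of $\C''$ which avoid $W_i$, and put
$\E_i\eq\V_i\setminus\C_i$. Then (a) holds.

Each added sample has degree at most $D_i$ in $\C''$. Therefore
$|\E_i|\le(n+1)|\E'|$, which gives (c). A sample outside $W_i$ has degree at
most $D_i$ in each of $\C''$ and $\E'$. Together with $\C_i\subseteq\C''$, this
gives (b).~\eop

\subsection{The final stages}

{\bf Proof of the Theorem.} Only the last inequality needs a proof. Put
$c\eq\beta/2$ and
$$
N\eq\lceil\log M(t)+t^{-c}\rceil=n\log T+O(1).
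$$
Fix a matrix $X$ with the following three properties.
\begin{itemize}
\item The conclusion of Lemma 5 holds.
\item For every $y$ to which they apply, the conclusion of Lemma 3 holds for the
events of Lemma 4(ii) with $\omega=1$, and for the events of Lemma 4(i) with
$i=B$ and $\omega=T^{-\beta}$.
\item At least $t$ samples are balanced in all blocks.
\end{itemize}
Each property has probability $1-o(1)$. For the third one this follows from
(\ref{bal}) and Markov's inequality, since $T^{1-2\beta}=o(T-t)$.

Identify the real population with $t$ samples which are balanced in all blocks.
The other samples of $[T]$ are fictitious, and omitting them from a pool does
not change its result. The unknown complex then belongs to every list $\V_i$.
Run the main stages. There are two cases.

\medskip
{\it Case 1: some word $y_i$ is uneven.} The earlier words are even. By Lemmas
3 and 4(ii), the list $\C_{i-1}\cap\V_i$ has $O(\mu_iT^{-2\beta})$ copies which
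avoid a certain set $Z$ with $|Z|\lesssim1$. At most $D_{i-1}|Z|$ of its copies
meet $Z$. All other complexes of $\V_i$ lie in $\E_{i-1}$. By (\ref{par}),
$$
|\V_i|\lesssim\mu_iT^{-2\beta}+D_{i-1}+\Delta_{i-1}\lesssim\mu_iT^{-2\beta}.
$$
Finish the search by Lemma 1, applied in $[T]$. The total number of tests is at
most
$$
ib+\log|\V_i|+\beta\log T\le(n-\beta)\log T+O(\log\log T)<N .
$$

{\it Case 2: all $B$ words are even.} Since $D_B=\Delta_B=1$, the copies of
$\C_B$ have pairwise disjoint supports, and $|\E_B|\lesssim1$. Let $Z$ be the
set given by Lemma 3 for the events of Lemma 4(i), so that $|Z|\lesssim T^\beta$.
Let $\C$ consist of the copies of $\C_B$ which avoid both $Z$ and the supports
of all complexes of $\E_B$. Put $\E\eq\V_B\setminus\C$. Then
$$
|\C|\le(1+T^{-\beta})M(T)2^{-Bb},\qquad |\E|\lesssim T^\beta ,
$$
and the support of each copy of $\C$ is disjoint from the supports of all other
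complexes of $\V_B$.

We may still use $k\eq N-Bb\ge\delta\log T-O(1)$ tests. Put
$k_1\eq\lceil\frac\delta2\log T\rceil$. Since $M(T)=(1+O(t^{-\beta}))M(t)$ and
$2^N\ge2^{t^{-\beta/2}}M(t)$, for large $t$ we have
$$
|\C|\le2^k(1-2^{-k_1}).
$$
Hence the copies of $\C$ can be labelled by distinct binary words of length $k$
whose first $k_1$ bits are not all zero. Let $G_j$ be the union of the supports
of the copies whose label has a one in position $j$. On the pools
$G_1,\dots,G_k$, the results of a copy of $\C$ spell its label, and the results
of a complex of $\E$ are all zero.

Test $G_1,\dots,G_{k_1}$ in one stage. If some result is positive, then the
unknown complex lies in $\C$, and one more stage with the other $k-k_1$ pools
identifies it. Otherwise it lies in $\E$. Then Lemma 1 identifies it with at
most $2\beta\log T+O(\log\log T)<k-k_1$ tests.

\medskip
In both cases the strategy uses at most $N$ tests and at most
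$r\eq B+1+r_0(n,\beta)$ stages. Once $X$ is fixed, it is deterministic and makes
no error.~\eop

\section{Examples}

In these examples all parameters except $t$ are fixed, and $r$ is the constant
given by the theorem. ``Almost all $t$'' means all $t$ outside a set of density
zero. The proof of the corollary applies to every transitive pattern.

\medskip
{\bf 1. Supersets.} The largest population in which $N$ tests identify every
complex of $\F(t,s,\ell)$ has size
$$
(1+o(1))\bigl(s!\,(\ell!)^s\,2^N\bigr)^{1/(s\ell)},\qquad N\to\infty,
$$
both for $r$-stage and for unrestricted strategies. In particular, the adaptive
rate $1/(s\ell)$ found in \cite{dvps2} is attained with finitely many stages.
For $s=\ell=2$ and almost all $t$, the minimum number of tests is
$\lceil\log(t(t-1)(t-2)(t-3))\rceil-3$.

\medskip
{\bf 2. The disjunct model.} Let $\q$ consist of $s$ singletons. For almost all
$t$, the minimum number of tests needed to find exactly $s$, or at most $s$,
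defective samples is $\lceil\log{t\choose s}\rceil$, and $r$ stages suffice. For
$s=2$ the formula of Example 1 becomes $(1+o(1))2^{(N+1)/2}$, which agrees with
the adaptive result of \cite{dl}.

\medskip
{\bf 3. Threshold tests.} Suppose that a pool is positive exactly when it
contains at least $u\ge1$ defective samples \cite{d}, and that the number of
defectives lies between $u$ and $s$. The pattern consists of all $u$-element
subsets of $[s]$, and $M(t)={t\choose s}$. So for almost all $t$ the minimum
number of tests is again $\lceil\log{t\choose s}\rceil$, whatever the threshold.

\medskip
{\bf 4. Hidden graphs.} The edge set of a vertex-transitive graph with at least
one edge is a transitive pattern. For instance, a hidden cycle of length $n\ge3$
is found in $r$ stages with $\lceil\log(t(t-1)\cdots(t-n+1)/(2n))\rceil$ tests
for almost all $t$, and fewer tests do not suffice.

\medskip
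We have not tried to make $r$ and $t_0$ small. For two and three defectives the
strategies of \cite{v2,v3} have far fewer stages, at the price of $o(\log t)$
additional tests. The theorem says nothing about $s$ or $\ell$ growing with $t$,
and the least possible $r$ remains unknown.

\end{document}
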